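# Utility–Backlog Exponents in Degree-Limited Satellite Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the least average backlog with which a satellite network can come within ε of its optimal utility when each satellite has d antennas. Links do not interfere, their states are i.i.d. over a finite set, rates are ln(1+αp), and each of a given list of sessions has utility ln(1+r). For every d ≥ 1 and every rational θ in (0,1], we construct a network with one fading link and tuned parameters whose optimal backlog is Θ(ε^(−θ)). Every network in the model either follows such a law or has backlog O(log(1/ε)). The degree limit causes this variety: when it is inactive, the positive exponents are exactly 1, 1/2, 1/4, 1/8, and so on. The lower bounds hold for all policies. The upper bounds use a centralized policy that knows the channel statistics.

## 1. Introduction

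A satellite has few antennas, little power and limited storage. Li, Liu, Yuan, Hu and Duan [1] model networks in which two satellites communicate only while they point at each other. Their Degree-Limited Scheduling Algorithm (DLSA) has utility gap $O(1/V)$, and algorithms of its type carry backlog $O(V)$ [2]. They leave for future work the reduction of backlog at a small cost in utility. The limit of any such improvement is $Q^*(\varepsilon)$, the least average backlog compatible with gap $\varepsilon$.

Several laws are known for this tradeoff and its energy counterpart. [3] proves the lower bound $\Omega(\varepsilon^{-1/2})$ for a fading link with strictly convex power. [4] extends it to downlinks and matches it up to a logarithm. [5] obtains a logarithmic law for one-hop utility maximization. [6] reaches $O(\log^2(1/\varepsilon))$ or $O(\varepsilon^{-1/2}\log^2(1/\varepsilon))$ in general networks, with some dropping, when the dual function is locally polyhedral or smooth at a unique optimum. [7] finds bounded, logarithmic, $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$ regimes for a single queue. However, these works exhibit only the exponents $0$, $1/2$ and $1$.

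In this paper, we determine all exponents that occur with the rate and utility functions simulated in [1], under the assumptions of Section 2.

- With any degree limit $d\ge1$, the exponents are exactly the rationals in $[0,1]$ (Theorem 1).
- With an inactive degree limit, they are exactly $0$ and $1,1/2,1/4,\dots$. If powers come from a finite set, no exponent outside this list occurs for any $d$ (Theorem 2).

So a law such as $\varepsilon^{-2/3}$ can occur, and it needs link selection and continuous power control together.

The exponent does not come from shaping the utility or the rate function. A link that holds an antenna for a fraction $x$ of the time can shift its mean rate by $y$ at a second-order cost of about $y^2/x$. Without a degree limit one may take $x=1$. With a limit, $x$ is a scarce resource that another part of the network must release. We use this to make a network enforce $y_i^2=O(y_{i-1}y_{i+1})$. Such inequalities are the standard conic representation of rational powers [8], and the exponents $2^{-k}$ are familiar from error bounds for convex quadratic and semidefinite systems [9, 10].

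Section 2 gives the model and Section 3 the construction. Section 4 contains the proofs.

## 2. The Network Model

### 2.1 Network & Utility Function

Time is slotted and there are finitely many nodes. A *session* is a source–destination pair joined by a directed path, and a nonempty list of sessions is given. In each slot a session admits an amount in $[0,R]$, where $R=R_{\max}$. If $\bar r(T)$ is its expected average admission over $T$ slots, the utility of a policy is
$$\liminf_{T\to\infty}\sum_{\text{sessions}}\ln(1+\bar r(T)).$$
Unlike [1], we give utility only to the listed pairs and use a lower limit.

### 2.2 Channel & Transmission Rate

The state $s(t)$ is i.i.d. over a finite set, with probabilities $\pi_s>0$. It fixes gains $\alpha_{ij}(s)\ge0$, which need not be symmetric. A *link* is an ordered pair whose gain is positive in some state.

After seeing $s(t)$, the controller chooses an undirected graph $\Gamma$ of maximum degree at most $d$. It chooses powers $p_{ij}\in[0,P_{\max}]$ that vanish outside $\Gamma$, and rates $\mu^c_{ij}\ge0$ for each destination $c$, with
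$$\sum_c\mu_{ij}^c\le\ln(1+\alpha_{ij}(s)p_{ij}).$$
The upper limit of the expected average power of node $i$ must not exceed its budget $P_i^{av}>0$.

The degree limit is *inactive* if no node has more than $d$ neighbors. Powers are continuous unless we say that they come from a finite set, which then contains $0$ and a positive value.

### 2.3 Queue

Node $i\ne c$ keeps a queue for $c$ if it lies on a directed walk from a source for $c$ that ends on first reaching $c$. We allow packets only in these queues, since they could not be delivered from anywhere else they can reach. Let $m$ be the number of queues. Queues start empty and nothing is dropped. A short queue sends less than its allocation, so
$$Q_i^c(t+1)\le\Big[Q_i^c(t)-\sum_j\mu^c_{ij}(t)\Big]^++\sum_j\mu^c_{ji}(t)+R_i^c(t),\tag{1}$$
where $R_i^c(t)$ is the admission.

An *action* $\omega$ lists the admissions, rates and powers of one slot. The linear map $D\omega\in\mathbb R^m$ gives admission plus inflow minus outflow at each queue. The amounts actually moved also form an action, and for that action $Q(t+1)=Q(t)+D\omega(t)$.

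### 2.4 Backlog Minimization with Limited Degree

The actions available in state $s$ form a finite union of compact convex *pieces*. Let $K_s$ be their convex hull. A *plan* is a point $z=(z_s)$ of $K=\prod_sK_s$, and its drift is $\bar Dz=\sum_s\pi_sDz_s$.

A plan is *feasible* if $\bar Dz=0$ and its mean powers meet the budgets. Its utility is that of its mean admissions. Let $U^*$ be the largest utility of a feasible plan, which is the benchmark used in [1]. Let $F(\varepsilon)$ be the set of feasible plans of utility at least $U^*-\varepsilon$. Define
$$Q^*(\varepsilon)=\inf\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|Q(t)\|_1 .$$
The infimum is over all causal, possibly randomized policies that meet the budgets and have utility at least $U^*-\varepsilon$.

A network has *exponent* $\theta>0$ if $Q^*(\varepsilon)=\Theta(\varepsilon^{-\theta})$. It has *exponent* $0$ if $Q^*(\varepsilon)=O(\log(1/\varepsilon))$. Throughout, $\varepsilon$ is small and constants may depend on the network.

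## 3. A Degree-Limited Network with Exponent k/n

### 3.1 Construction

Fix $d\ge1$ and integers $0<k<n$. Put
$$P_{\max}=1,\qquad R=\frac1{40n},\qquad\beta=2(e-1),\qquad\tau=\frac{5-e}{8}.$$
A link of *cost* $c$ has the constant gain $e^{1/c}-1$. It needs at least $c$ units of antenna time per unit of data, with equality at full power.

**Probe.** The probe is a session $(O,O')$. The link $O\to O'$ is ON, with gain $e^{2R}-1$, or OFF, with gain $0$, each with probability $1/2$. Its mean capacity is exactly $R$. No other link fades.

**Stages.** There are junction nodes $J_0,\dots,J_{n-1}$. Stage $i=1,\dots,n-1$ has relays $A_i,B_i,W_i$ and sessions $(N_i,N_i')$ and $(M_i,M_i')$. The *core links* are those on the following routes.

| Route | Link costs | Flow | Nominal flow |
|---|---|---|---|
| $N_i\to A_i\to J_i\to N_i'$ | $1,\ \tau,\ 1$ | $a_i$ | $R/2$ |
| $N_i\to B_i\to N_i'$ | $1/2,\ 1$ | $b_i$ | $R/2$ |
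| $N_i\to W_i\to J_{i-1}\to N_i'$ | (gain $\beta$), $11,\ 1$ | $w_i$ | $0$ |
| $M_i\to A_i\to M_i'$ | $1,\ 1$ | | $R/3$ |
| $M_i\to B_i\to M_i'$ | $1,\ 1$ | | $R/3$ |
| $M_i\to W_i\to M_i'$ | $8,\ 8$ | | $R/3$ |
| $M_i\to J_{i+1}\to M_i'$, if $i\le n-2$ | $1,\ 1$ | $g_i$ | $0$ |
| $O\to J_k\to O'$ (the detour) | $1,\ 1$ | | $0$ |

Each $N_i$ has power budget $3R/4$, which is what its nominal flows use at full power. Every other node has budget $d$, which never binds.

**Caps.** The nodes $A_i,B_i,W_i,J_i$ with $i\ge1$ are *capped*. For a capped node $X$, let $\kappa_X$ be the antenna time that the nominal flows use at $X$ at full power. Attach $d$ new leaves to $X$. Each leaf has a session to $X$ over a link of cost $(1-\kappa_X/d)/R$.

All other gains are zero. The network has $O(dn)$ nodes. Junctions lead only to primed nodes, which have no outgoing links. The table therefore lists every route of the stage sessions, and the routes of one session share no intermediate node.

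### 3.2 Implementation of Antenna Times

Suppose the core links are assigned mean times that total at most $1/2$, and at most $\kappa_X$ at each capped node $X$. These times can be scheduled while every leaf sends at rate $R$, as follows.

Activate the core links one at a time. At each capped endpoint of the active link, switch off one leaf chosen uniformly. Keep all other leaves on. Use the detour only in OFF slots, for twice its mean time, and keep $O\to O'$ at full power in every ON slot. No degree exceeds $d$, and each leaf of $X$ is on for a fraction at least $1-\kappa_X/d$ of the time.

The nominal times total less than $9Rn<1/4$. Hence there is a feasible *nominal plan* in which every session always admits $R$. It is optimal, and it treats the two states alike except on the fading link. It follows that every plan in $F(\varepsilon)$ gives every session a rate of at least $R-O(\varepsilon)$.

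## 4. Performance Analysis

The *spare rate* $\sigma$ of a plan is $R$ minus the mean flow on the fading link. We first find how much spare rate a utility loss of $\varepsilon$ can buy. We then convert the answer into backlog.

### 4.1 Spare Rate

***Lemma 1.*** In the network of Section 3, every plan in $F(\varepsilon)$ has $\sigma=O(\varepsilon^{k/n})$.

**Proof**

Write the plan as a mixture of actions, each with its graph $\Gamma$. The leaves of a capped node $X$ need time $d-\kappa_X-O(\varepsilon)$, so its core links get at most $\kappa_X+O(\varepsilon)$. Put $y_i=R/2-a_i$. The detour carries $\sigma-O(\varepsilon)$, so the cap at $J_i$ gives
$$12w_{i+1}+2g_{i-1}+2\sigma\mathbf 1_{\{i=k\}}\le(1+\tau)y_i+O(\varepsilon).\tag{2}$$
Flows on routes that do not exist are zero.

Fix a stage and drop its index. Let $x_a,x_b,x_w$ and $E_a,E_b,E_w$ be the mean times and mean powers of the three links leaving $N$. Define
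$$\Psi=8(x_a+\tau a)+8(x_b+b)+(x_w+11w).$$
Its nominal value is
$$\Psi_0=12R-(e-1)R/2=(11+e)R-3\beta R/4 .$$
Add the caps at $A,B,W$ with weights $8,8,1$. A unit of flow from $M$ contributes $16$ through any of these relays, and at least $R-g-O(\varepsilon)$ units pass through them. With $\Delta=g+\varepsilon$, we obtain
$$\Psi\le\Psi_0+O(\Delta).\tag{3}$$
Since $x_a\ge a$ and $x_b\ge b/2$,
$$\Psi\ge12(a+b+w)-(e-1)a-(w-x_w).$$
Together with (3) and $a+b+w\ge R-O(\varepsilon)$, this gives
$$(e-1)y\le w-x_w+O(\Delta).\tag{4}$$

To bound $w-x_w$, we use the identity
$$\Psi+\beta(E_a+E_b+E_w)-(11+e)(a+b+w)=\Lambda_a+\Lambda_b+\Lambda_w,\tag{5}$$
where
$$\Lambda_a=8x_a+\beta E_a-(8+\beta)a,\qquad \Lambda_b=8x_b+\beta E_b-(8+\beta)\frac b2,\qquad \Lambda_w=x_w+\beta E_w-ew .$$
By (3) and the power budget, the left side of (5) is at most $O(\Delta)$.

The links to $A$ and $B$ have peak rates $\mu_0=1$ and $\mu_0=2$. In both cases $(1-e^{-\mu_0})/\mu_0>0.4>\beta/(8+\beta)$. The tangent at $p=1$ therefore gives, for $0\le p\le1$,
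$$\frac{\ln(1+\alpha p)}{\mu_0}\le1-(1-p)\frac{1-e^{-\mu_0}}{\mu_0}\le\frac{8+\beta p}{8+\beta}.$$
Averaging shows that $\Lambda_a,\Lambda_b\ge0$. Hence $\Lambda_w\le O(\Delta)$.

When the link to $W$ carries rate $\mu\ge0$ with power $p$,
$$1+\beta p-e\mu\ge e^\mu-e\mu\ge(\mu-1)^2.$$
The last inequality holds because the ratio of its two sides is $e\int_0^1(1-t)e^{t(\mu-1)}dt$, which increases in $\mu$ and equals $1$ at $\mu=0$. By Cauchy–Schwarz, $(w-x_w)^2\le x_w\Lambda_w$. So $w-x_w\le\sqrt{w\Lambda_w}$, whether or not $w$ exceeds $x_w$. Now (4) gives
$$y_i\le O\big(\Delta_i+\sqrt{w_i\Delta_i}\big).\tag{6}$$

Put $Y_0=1$, $Y_n=\varepsilon$, and $Y_i=\varepsilon+\max_{i\le j<n}y_j^+$ for $0<i<n$. This sequence is nonincreasing. By (2) and $w_1\le R$, we have $w_i=O(Y_{i-1})$ and $\Delta_i=O(Y_{i+1})$. Since $Y_i=\max(\varepsilon+y_i^+,Y_{i+1})$, inequality (6) yields
$$Y_i^2=O(Y_{i-1}Y_{i+1}).$$
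Thus $\ln Y_i+Ci^2$ is convex in $i$ for some constant $C$. Comparing with the endpoints gives $Y_k=O(\varepsilon^{k/n})$, and (2) gives $\sigma=O(Y_k)$. □

***Lemma 2.*** In the same network, some plan in $F(\varepsilon)$ has $\sigma=\Omega(\varepsilon^{k/n})$ and keeps the fading link at full power whenever it is ON.

**Proof**

Fix a small constant $\eta\le1/15$, and put
$$y_i=\eta^{1+i(n-i)}\varepsilon^{i/n}\quad(0\le i\le n),\qquad\text{so that}\qquad y_i^2=\eta^2y_{i-1}y_{i+1}.$$
In stage $i$, run $N_i\to W_i$ for time $x=y_{i-1}/50$ at rate $1+\delta$, where $\delta>0$ solves
$$x\Big(\frac{e^{1+\delta}-1}{e-1}-1-\delta\Big)=y_i .$$
The bracket vanishes at $0$ and is at least $\delta/(e-1)$. Hence $\delta\le2y_i/x$, which tends to $0$ with $\varepsilon$. The required power $(e^{1+\delta}-1)/\beta$ tends to $1/2$, so it is allowed.

Set $w_i=x(1+\delta)$, $a_i=R/2-y_i$ and $b_i=R/2+y_i-w_i$. Run all other links at full power. By the choice of $\delta$, the mean power of $N_i$ is
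$$a_i+b_i/2+x(e^{1+\delta}-1)/\beta=3R/4.$$
Also $\Lambda_a=\Lambda_b=0$. So (5) gives
$$\Psi-\Psi_0=\Lambda_w=ex(e^\delta-1-\delta)\le2x\delta^2\le 8y_i^2/x=400\eta^2y_{i+1}.$$

Let the session of $M_i$ fill the time left under the caps at $A_i,B_i,W_i$. For small $\eta$, these three flows are close to $R/3$. They total $R-g_i$, where $g_i=\Lambda_w/16\le y_{i+1}/8$. For $i\le n-2$, send $g_i$ through $J_{i+1}$. For $i=n-1$, decline to admit it, which loses at most $y_n\le\varepsilon$ in utility. Finally, send $\sigma=y_k/8$ over the detour and $R-\sigma$ over the fading link.

The left side of (2) is at most $(24/50+1/4+1/4)y_i<y_i$, so the cap at $J_i$ holds. All times are within $O(\eta)$ of their nominal values. Section 3.2 now supplies the plan. □

### 4.2 Backlog

The next two lemmas apply to every network of Section 2, with continuous or finite powers. For $v\in\mathbb R^m$, define
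$$h(v,\varepsilon)=\max\{v\cdot\bar D\zeta:\ z\in F(\varepsilon),\ z+\zeta\in K,\ z-\zeta\in K\}.\tag{7}$$
This is the support function of the compact convex set of drifts that can be applied with either sign around an $\varepsilon$-optimal plan.

We use two standard facts [11, 12]. Call a set or function *definable* if it is given by a first-order formula over the reals in polynomials and analytic functions restricted to compact boxes. First, a bounded definable function of $\varepsilon$ equals, for small $\varepsilon>0$, a convergent power series in $\varepsilon^{1/q}$ for some positive integer $q$. Second, a definable family of nonempty sets has a definable selection. By Carathéodory's theorem $K$ is definable, and hence so is $h$.

***Lemma 3.*** For each $v\ne0$ there is a rational $\theta(v)\in[0,1]$ with $h(v,\varepsilon)=\Theta(\varepsilon^{\theta(v)})$. There are also a basis $v_1,\dots,v_m$, with $\theta_i=\theta(v_i)$, and a constant $\kappa\in(0,1]$ such that, for all small $\varepsilon$ and all $a\in\mathbb R^m$,
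$$h\Big(\sum_ia_iv_i,\varepsilon\Big)\ge\kappa\sum_i|a_i|\varepsilon^{\theta_i}.$$

**Proof**

Take a feasible plan that sends a tiny flow through every queue and leaves spare capacity on the links it uses. Mix it with an optimal plan to obtain a plan in $F(\varepsilon)$. The flow from any one queue to its destination can now be varied with either sign. So $h(\cdot,\varepsilon)$ is a norm. Also $h(v,\cdot)$ is concave and nondecreasing, which gives $\varepsilon h(v,1)\le h(v,\varepsilon)\le h(v,1)$. The first claim follows from the series expansion.

The sets $\{v:\theta(v)\ge t\}\cup\{0\}$ are nested subspaces. Choose a basis containing a basis of each. The norms
$$\|a\|_\varepsilon=h\Big(\sum_ia_i\varepsilon^{-\theta_i}v_i,\varepsilon\Big)$$
are uniformly Lipschitz and definable. They therefore converge, uniformly on the unit sphere, to a seminorm.

Let $G=\operatorname{diag}(2^{-\theta_i})$. Monotonicity of $h$ gives $\|Ga\|_{\varepsilon/2}\le\|a\|_\varepsilon$, so $G$ preserves the kernel of the limit. A nonzero kernel would contain an eigenvector $a$, supported on indices with one common exponent $t$. Then $\theta(\sum a_iv_i)>t$, contrary to the choice of basis. The limit is therefore a norm, which proves the second claim. □

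The lower bound in the next lemma adapts the drift argument of [3]. The upper bound refines the drift steering of [3, 4] by using several levels of control.

***Lemma 4.*** Fix $z^*\in F(0)$ and put $\nu_s=Dz_s^*$. The network has exponent
$$\theta=\max\{\theta(v):\ v\cdot\nu_s\ne0\text{ for some }s\},$$
where an empty maximum is $0$.

**Proof**

If $z\in F(\delta)$ and $z\pm\zeta\in K$, then for every state $s$,
$$|v\cdot D\zeta_s|+|v\cdot(Dz_s-\nu_s)|=O(h(v,\delta)).\tag{8}$$
For the first term, set $\zeta$ to zero outside state $s$. For the second, perturb $(z+z^*)/2$ by $\pm(z_s-z_s^*)/2$ in state $s$ alone.

*Lower bound.* Let $\theta>0$. Take $v$ attaining the maximum, with $\|v\|_\infty\le1$, and a state $s_0$ with $|v\cdot\nu_{s_0}|=2c>0$. Consider a policy with gap at most $\varepsilon$ and finite average backlog $B$.

Given the past and the policy's randomness, let $Z_s(t)$ be the action actually carried out if $s(t)=s$. There are arbitrarily large $T$ with $\mathbb E\|Q(T)\|_1\le B+1$. Along a subsequence of these, the law of $Z(t)$, for $t$ uniform below $T$, converges to that of a random plan $Z$. Its mean $z$ lies in $F(\varepsilon)$.

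Let $\chi$ be the sign of $v\cdot D(Z_s-z_s)$, and put $\zeta=\frac12\mathbb E[\chi(Z-z)]$. Then
$$z\pm\zeta=\mathbb E\big[(1\pm(\chi-\mathbb E\chi)/2)Z\big]\in K.$$
By (8), $\mathbb E|v\cdot(DZ_s-\nu_s)|=O(\varepsilon^\theta)$ for every $s$. Since $\sum_s\pi_s\nu_s=0$, also $\mathbb E|v\cdot\bar DZ|=O(\varepsilon^\theta)$.

Let $X=v\cdot Q$, let $C$ bound its increments, and put $b=4B+1+C$. Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''=\mathbf 1_{[-b,b]}$. An increment $\xi$ satisfies
$$\varphi(X+\xi)-\varphi(X)\ge\varphi'(X)\xi+\tfrac12\xi^2\mathbf 1_{\{|X|\le4B+1\}}.$$
By Markov's inequality, the events $|X(t)|\le4B+1$ and $|v\cdot DZ_{s_0}(t)|\ge c$ hold together with time-averaged probability at least $1/2$. Average the last display along the subsequence, using $|\varphi'|\le b$. The left side tends to zero, so
$$0\ge-b\,O(\varepsilon^\theta)+\pi_{s_0}c^2/4.$$
Hence $B=\Omega(\varepsilon^{-\theta})$.

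*Upper bound.* We work in frames of $T=\lceil\varepsilon^{-3}\rceil$ slots.

*Step 1: controls.* Put $\tilde v_i=\varepsilon^{-(\theta_i-\theta)^+}v_i$. Let $\delta$ be small, with $\varepsilon\le\delta\le\varepsilon^{1-\theta}$. By Lemma 3, every vector $y$ with $|v_l\cdot y|\le\kappa\delta^{\theta_l}$ for all $l$ is one of the drifts in (7) at accuracy $\delta$. So for each $i$ there are $z\in F(\delta)$ and $\zeta$ with $z\pm\zeta\in K$ and
$$\tilde v_l\cdot\bar D\zeta=\kappa\delta^\theta\mathbf 1_{\{l=i\}}\quad\text{for all }l.\tag{9}$$
Moreover, $\tilde v_l\cdot D(z_s\pm\zeta_s)$ and $\tilde v_l\cdot\nu_s$ are $O(1)$. This is clear if $\theta_l\le\theta$. Otherwise $v_l\cdot\nu_s=0$, and (8) gives the bound $O(\varepsilon^\theta(\delta/\varepsilon)^{\theta_l})=O(1)$.

We use levels $j=1,\dots,\ell$ with thresholds $H_j=2^{-j}H$.

- If $\theta>0$, take $H=\varepsilon^{-\theta}$, $\gamma_j=8^j/H^2$ and $\delta_j=(2m8^j/\kappa)^{1/\theta}\varepsilon$. Let $\ell$ be least with $2^\ell\ge\ln^2(1/\varepsilon)$.
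- If $\theta=0$, take $\ell=1$, $H=C'\ln(1/\varepsilon)$ for a large constant $C'$, $\gamma_1=\kappa/(2mH)$ and $\delta_1=\varepsilon$.

In both cases $\delta_j$ lies in the allowed range, $\varepsilon^2\le\gamma_j\le1$, and $\kappa\delta_j^\theta=2m\gamma_jH$. Let $z^{ij},\zeta^{ij}$ satisfy (9) with $\delta=\delta_j$.

*Step 2: counters.* Keep counters $X_{ij}$, initially zero. In slot $t$, put $\lambda_{ij}=|X_{ij}|/(2mH)$ and use the plan
$$Z(t)=\Big(1-\sum_{i,j}\lambda_{ij}\Big)z^*+\sum_{i,j}\lambda_{ij}\big(z^{ij}-\operatorname{sgn}(X_{ij})\zeta^{ij}\big).$$
Then $\tilde v_i\cdot\bar DZ(t)=-\sum_j\gamma_jX_{ij}$. The quantities
$$\xi_i(t)=\tilde v_i\cdot\big(DZ_{s(t)}(t)-\bar DZ(t)\big)$$
are martingale differences, bounded by a constant $c_0$.

To update, multiply each $X_{ij}$ by $1-\gamma_j$. Then add $\xi_i(t)$ at the least level $j$ that had $|X_{ij}(t)|<H_j$. If there is no such level, discard $\xi_i(t)$ and declare the frame *failed*.

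By induction $|X_{ij}|\le H_j+c_0\le2H_j$. So $\sum\lambda_{ij}\le1$ and $Z(t)\in K$. Until failure,
$$\sum_jX_{ij}(t)=\tilde v_i\cdot\sum_{t'<t}DZ_{s(t')}(t').$$
Hence all partial sums of $DZ_{s(t)}(t)$ up to failure are $O(H)$.

*Step 3: cost.* Each $X_{ij}(t)$ is a geometrically weighted sum of martingale differences, and the squared weights total at most $1/\gamma_j$. Azuma's inequality gives
$$\Pr(|X_{ij}(t)|\ge H_j)\le q_j:=2\exp\big(-\gamma_jH_j^2/(2c_0^2)\big).$$
As $q_\ell\le\varepsilon^5$, a frame fails with probability $O(\varepsilon)$.

We claim that $\sum_{i,j}\delta_j\mathbb E\lambda_{ij}=O(\varepsilon)$. This is immediate if $\theta=0$. Otherwise, level $j$ receives an increment with probability at most $q_{j-1}$, where $q_0=1$. So $\mathbb EX_{ij}^2\le c_0^2q_{j-1}/\gamma_j$ and $\mathbb E\lambda_{ij}=O(\sqrt{q_{j-1}})$. Since $\gamma_jH_j^2=2^j$, the series $\sum_j8^{j/\theta}\sqrt{q_{j-1}}$ converges, which proves the claim.

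The update also gives $\gamma_j\sum_{t<T}\mathbb EX_{ij}(t)=-\mathbb EX_{ij}(T)$. The terms $\zeta^{ij}$ therefore contribute $O(\sum_j2^{-j}/(T\gamma_j))=O(\varepsilon)$ to $T^{-1}\sum_t\mathbb EZ(t)$. By concavity of the utility, this mean plan is within $O(\varepsilon)$ of a plan in $F(O(\varepsilon))$.

*Step 4: actions.* For each state and each of its pieces, store a point of the piece with a mass, initially $1$. When state $s$ occurs, write $Z_s(t)$ as a convex combination of one point from each piece. Merge each of these with the stored point, adding the masses and taking the centroid. Some piece now has mass at least $1$. Play its stored point as $\omega(t)$ and subtract $1$ from its mass.

Total mass is conserved, so the partial sums of $\omega(t)-Z_{s(t)}(t)$ are $O(1)$. If the frame fails, idle for the rest of it. By (1), each queue satisfies $Q(t+1)\le\max(Q(t)+D\omega(t),O(1))$. Step 2 then shows that the backlog is $O(H)$ throughout the frame.

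After the frame, stop admissions and empty the network along fixed paths. This takes expected time and energy $O(H)=O(\varepsilon T)$. Then idle for $\lceil C''\varepsilon T\rceil$ slots and restart. All budgets are positive, so a large constant $C''$ absorbs the excess energy $O(\varepsilon T)$. By the renewal–reward theorem, the policy meets the budgets and has gap $O(\varepsilon)$. Rescaling $\varepsilon$ finishes the proof. □

***Lemma 5.*** Suppose a network contains the probe, has no other fading link, and has no incoming link or other session at $O$. Suppose some optimal plan always admits $R$ for the probe, sends it only over the fading link, and otherwise treats the two states alike. Let $0<\theta\le1$, and assume:

(a) every plan in $F(\varepsilon)$ has $\sigma=O(\varepsilon^\theta)$;

(b) some plan in $F(\varepsilon)$ has $\sigma=\Omega(\varepsilon^\theta)$ and keeps the fading link at full power whenever it is ON.

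Then the network has exponent $\theta$.

**Proof**

Let $u$ be the unit vector of the queue at $O$. The given optimal plan has $\nu_s=\pm Ru$.

Let $z\in F(\varepsilon)$ and $z\pm\zeta\in K$. Then $\zeta$ changes the mean flow on the fading link by at most $\sigma$. It changes the probe's mean admission by at most its shortfall from $R$, and the other flows out of $O$ by at most their values. The shortfall and these values sum to $\sigma$. So $h(u,\varepsilon)=O(\varepsilon^\theta)$ by (a), that is, $\theta(u)\ge\theta$.

In the plan of (b), the mean flow on the fading link alone can be varied by $\pm\sigma$. So $h(v,\varepsilon)\ge\sigma|v\cdot u|$, and $\theta(v)\le\theta$ whenever $v\cdot u\ne0$. Now apply Lemma 4. □

***Theorem 1***

Fix $d\ge1$. Every network of Section 2 has a rational exponent in $[0,1]$. With continuous powers, every rational in $[0,1]$ is the exponent of a network with degree limit $d$ and at most one fading link. In particular, the network of Section 3 has
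$$Q^*(\varepsilon)=\Theta(\varepsilon^{-k/n}).$$

**Proof**

The first statement follows from Lemmas 3 and 4. Lemmas 1, 2 and 5, applied with the nominal plan, give the exponent $k/n$. For the probe alone, $\sigma$ is the shortfall in admission, so Lemma 5 gives exponent $1$. A network with only one state has $\nu_s=0$ and hence exponent $0$. □

### 4.3 The Role of the Degree Limit

***Lemma 6.*** If the degree limit is inactive, or if powers come from a finite set, then every $\theta(v)$ lies in $\{0\}\cup\{2^{-k}:k=0,1,2,\dots\}$.

**Proof**

In the first case all links can be connected at once, so $K_s$ is the action set itself. In the second case $K_s$ is a polytope. Either way, (7) maximizes a linear form $L_0$ of $x=(z,\zeta,\varepsilon)$, for fixed $\varepsilon$, under finitely many constraints $g(x)\ge0$. Each $g$ is an affine function plus a possibly empty sum of terms $\ln(1+\text{linear form})$.

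Suppose $\theta(v)>0$. Choose a definable maximizer and expand it as
$$x(\varepsilon)=x_0+\sum_{q>0}\varepsilon^qx_q,$$
where the exponents $q$ have a common denominator. The point $x_0$ is feasible and $L_0x_0=0$. For a linear map $L$, let $\operatorname{ord}L$ be the least $q>0$ with $Lx_q\ne0$, or $\infty$ if there is none. Then $\operatorname{ord}L_0=\theta(v)$, with a positive leading coefficient.

Consider a constraint with $g(x_0)=0$. Let $L_g$ be its derivative at $x_0$, and let $M_g$ list the linear forms inside its logarithms. For small $u$, Taylor's theorem gives constants $c,C>0$ with
$$L_gu-C\|M_gu\|^2\le g(x_0+u)\le L_gu-c\|M_gu\|^2.\tag{10}$$
Since $x(\varepsilon)$ is feasible, $\operatorname{ord}L_g\le2\operatorname{ord}M_g$. If $\operatorname{ord}L_g$ is finite, the leading coefficient of $L_g$ is positive.

We now round all exponents down. Let $\rho(q)=2^{\lfloor\log_2q\rfloor}$. This map is nondecreasing and satisfies $\rho(2q)=2\rho(q)$. Take $q_0\ge1$ above all the finite orders just mentioned, and set
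$$x'(\varepsilon)=x_0+\eta\sum_{0<q\le q_0}t^q\varepsilon^{\rho(q)}x_q .$$
Fix $t\in(0,1)$ small. Among terms with the same rounded exponent, the nonzero term with the least $q$ then dominates. So for $L=L_0$, and for each $L=L_g$ of finite order,
$$L(x'-x_0)=(c_L+o(1))\,\eta\,\varepsilon^{\rho(\operatorname{ord}L)},\qquad c_L>0.$$
For such $g$, the properties of $\rho$ give
$$\|M_g(x'-x_0)\|^2=O\big(\eta^2\varepsilon^{\rho(\operatorname{ord}L_g)}\big).$$
By (10), a small fixed $\eta\in(0,1)$ makes $g(x')\ge0$ for all small $\varepsilon$. If $\operatorname{ord}L_g=\infty$, then $\operatorname{ord}M_g=\infty$ and $g(x')=0$. Constraints with $g(x_0)>0$ hold by continuity.

Thus $x'$ is feasible, and its last coordinate is $\eta t\varepsilon\le\varepsilon$. Hence
$$h(v,\varepsilon)\ge L_0x'=\Omega(\varepsilon^{\rho(\theta(v))}).$$
This forces $\rho(\theta(v))\ge\theta(v)$, so $\theta(v)$ is a power of two. □

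***Theorem 2***

With continuous powers and an inactive degree limit, the exponents of networks of Section 2 are exactly $0$ and $2^{-k}$, for $k=0,1,2,\dots$. With powers from a finite set and any degree limit, every exponent belongs to this list.

**Proof**

Lemmas 4 and 6 exclude all other exponents. A single constant link has exponent $0$, and the probe alone has exponent $1$.

For $k\ge1$, take $R=1/2$, $P_{\max}=1$ and the probe. For $i=1,\dots,k$, add a session $(N_i,N_i')$ with routes $N_i\to N_i'$ and $N_i\to N_{i+1}\to N_i'$. Add the detour $O\to N_{k+1}\to O'$. All new links have gain $1$, so a mean flow $f$ needs mean power at least $e^f-1$, with equality at constant rate.

Put $E=e^{R/2}-1$. Give $N_1$ budget $2E$, give $N_2,\dots,N_k$ budget $3E$, and give $N_{k+1}$ budget $E$. Make the other budgets large. Splitting each new session equally and sending the probe directly gives a plan that admits everything. It is optimal and is as required in Lemma 5.

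For a plan in $F(\varepsilon)$, let $R/2-y_i$ be the flow of session $i$ through $N_{i+1}$, and put $y_0=0$. The budget at $N_i$ gives
$$y_i^2\le2(\cosh y_i-1)\le1-e^{-y_{i-1}}+O(\varepsilon)\le y_{i-1}+O(\varepsilon).$$
So $|y_k|=O(\varepsilon^{2^{-k}})$. The budget at $N_{k+1}$ limits the detour flow to $O(|y_k|)$. This is condition (a).

For condition (b), let session $1$ admit $R-\varepsilon$ and all others $R$. Take $y_i=\varepsilon^{2^{-i}}/10$ for $i\ge1$, and send $y_k/2$ over the detour. The budget at $N_1$ reads $e^{-y_1}+e^{y_1-\varepsilon}\le2$, which holds because $y_1^2=\varepsilon/100$. Those at $N_2,\dots,N_k$ hold because $y_i^2=y_{i-1}/10$. The last reads $e^{y_k/2}-1\le e^{R/2}(1-e^{-y_k})$, which also holds for small $\varepsilon$. Lemma 5 gives the exponent $2^{-k}$. □

## 5. Conclusion

We determined which utility–backlog exponents occur in the degree-limited model with non-interfering Shannon links, logarithmic session utilities and finitely many i.i.d. states. The backlog $O(1/\varepsilon)$ of Lyapunov scheduling cannot be improved in general, and the best possible improvement can stop at any rational power of $1/\varepsilon$. Removing the degree limit, or restricting powers to a finite set, leaves only powers of two as positive exponents.

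The examples use exactly tuned one-way gains, and we make no claim about typical constellations. We also do not separate bounded from logarithmic backlog at exponent $0$. It remains open whether every rational exponent occurs with reciprocal gains and equal power budgets.

## References

[1] H. Li, Y. Liu, D. Yuan, H. Hu and S. Duan. Utility optimal scheduling in degree-limited satellite networks. arXiv, April 2014.

[2] M. J. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[3] R. A. Berry and R. G. Gallager. Communication over fading channels with delay constraints. *IEEE Trans. Inf. Theory* 48, 2002.

[4] M. J. Neely. Optimal energy and delay tradeoffs for multiuser wireless downlinks. *IEEE Trans. Inf. Theory* 53, 2007.

[5] M. J. Neely. Super-fast delay tradeoffs for utility optimal fair scheduling in wireless networks. *IEEE J. Sel. Areas Commun.* 24, 2006.

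[6] L. Huang and M. J. Neely. Delay reduction via Lagrange multipliers in stochastic network optimization. arXiv:0904.3795.

[7] Vineeth B. S. and U. Mukherji. On the optimal tradeoff of average service cost rate, average utility rate, and average delay for the state dependent M/M/1 queue. arXiv:1311.0486.

[8] A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization*. SIAM, 2001.

[9] T. Wang and J.-S. Pang. Global error bounds for convex quadratic inequality systems. *Optimization* 31, 1994.

[10] J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.* 10, 2000.

[11] L. van den Dries. A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bull. Amer. Math. Soc.* 15, 1986.

[12] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.
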